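\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[a4paper,hcentering]{geometry}
\usepackage{amsthm,mathtools,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\newcommand{\nd}{\mathsf{nd}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\cC}{\mathcal C}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Sharp Scenario Counts for Multistage Stochastic Processes}}
\author{Claude}
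\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of solving a multistage stochastic program depends on the size of its scenario tree. Pflug and Pichler recently gave tree sizes that suffice to approximate a process with Lipschitz kernels in nested distance. We determine the sizes that are actually needed.

For optimally chosen trees we prove a Zador theorem for the quadratic nested distance. The rescaled minimal number of leaves converges, and its limit solves an explicit backward recursion. For randomly sampled trees we give a condition on the branching numbers that is necessary and sufficient, up to constants, for a prescribed accuracy and confidence. Only the first stage has to pay for the confidence. In higher dimensions we also identify the asymptotically exact error of the random tree: its square is a sum of single-stage matching costs. Both exact results rest on a splitting property of the nested distance and need no smoothness beyond Lipschitz continuity.
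\end{abstract}

\noindent\textbf{Classification:} 90C15, 60B10, 60E15, 49Q22

\section{Introduction and Mathematical Setting}
Finite scenario models have accompanied stochastic programming since \citet{Dantzig}. When there is only one observation, their error is well understood. Zador's theorem gives the exact asymptotic number of points needed for a prescribed Wasserstein error \citep{Zador,GL}, and sharp rates are known for points drawn at random \citep{FG}.

With several observations the scenarios must form a tree, and the relevant error is the nested distance \citep{Pflug,PP12}. \citet{PP26} study this error for a process with $T$ stages of dimensions $m_1,\dots,m_T$ and total dimension $m=\sum_t m_t$. They show that stage-wise quantization reaches accuracy $\delta$ with $O(\delta^{-m})$ leaves. Their main result, Theorem~2.2, concerns the random tree with $n_t$ samples per node at stage~$t$. It guarantees accuracy $\delta$ with probability $1-\eta$, and requires at \emph{every} stage
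\begin{equation}\label{eq:old}
 n_t\gtrsim\delta^{-2}\log(n_1\cdots n_{t-1}/\eta)\quad\text{and}\quad n_t\gtrsim\delta^{-(m_t'+2)},\qquad m_t'>m_t .
\end{equation}
This amounts to more than $\delta^{-m-2T}$ leaves, and to growth like $\log^T(1/\eta)$ in the confidence. The dimension-free count $\delta^{-2T}\log^T(1/\delta)$ stated in their Proposition~2.3 uses only the first condition in~\eqref{eq:old}. It cannot hold if the process has a density and $m>2T$, because the nested distance dominates the Wasserstein distance, for which Zador's theorem already requires order $\delta^{-m}$ points.

Two other lines of work are close. \citet{BBBW} and \citet{AH} obtain rates for trees estimated from independent paths, which is a different sampling model. \citet{HY} study conditional sampling and adapted quantization of diffusions in continuous time, where the rates are logarithmic. These papers do not give exact constants.

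This paper replaces the sufficient conditions of \citet{PP26} by three sharp statements. First, we characterize, up to constants, the branching structures for which the random tree succeeds (Theorem~\ref{thm:random} and Corollary~\ref{cor:count}). For the distance of order one, and kernels with densities in dimensions $m_t\ge3$, the least number of leaves is of the exact order
\[
 \delta^{-m}\bigl(1+\delta^{m_1-2}\log(1/\eta)\bigr).
\]
Second, for the distance of order two and higher-dimensional stages, we find the error of the random tree up to a factor $1+o(1)$ (Theorem~\ref{thm:exact}). Third, again for order two, we find the minimal number of leaves among \emph{all} trees up to a factor $1+o(1)$, in every dimension (Theorem~\ref{thm:zador}).

\bigskip
We fix the notation and prove the splitting property in the rest of this section. Section~\ref{sec:quant} treats optimal trees, and Section~\ref{sec:random} random trees.

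\subsection{Trees and the nested distance}
Let $\xi=(\xi_1,\dots,\xi_T)$ have law $P$, with $\xi_t\in\R^{m_t}$, and write $\xi_{:t}=(\xi_1,\dots,\xi_t)$. For $r\in[1,2]$, paths and histories carry the metric
\[
 d(x,y)=\Bigl(\sum\nolimits_t|x_t-y_t|^r\Bigr)^{1/r}.
\]
For $r=1$ this is the metric of \citet{PP26}. Otherwise the two differ by a factor of at most $T^{1-1/r}$, which does not affect orders of magnitude. Our exact constants refer to the Euclidean metric, $r=2$.

We write $w_r$ for the Wasserstein distance, $\|\cdot\|_r$ for the $L^r$ norm, $|B|$ for the Lebesgue measure of a set, and $|u|_A^2=u^\top Au$. Optimal plans are always chosen measurably. The constants $c,C>0$ depend only on $P$ and $r$ and may change from line to line.

We assume throughout that the kernels $P_t(\cdot\mid x)$ are defined for all histories $x$, have finite $r$th moments, and satisfy
\begin{equation}\label{eq:Lip}
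 w_r\bigl(P_t(\cdot\mid x),P_t(\cdot\mid y)\bigr)\le L_t\,d(x,y).
\end{equation}
Put $L_1=0$ and $K_t=\prod_{\tau>t}(1+L_\tau)$. The law of the remaining process after the history $x$ is denoted by $P^x$. It inherits~\eqref{eq:Lip}.

A \emph{tree} $Q$ is a finite rooted tree of height $T$ with transition probabilities, whose nodes at stage $t$ carry values in $\R^{m_t}$. Its number of leaves is $\#Q$. The information available in a tree is the current node. If siblings have distinct values, the tree can be identified with the law of its path.

\begin{definition}[Nested distance]
A coupling of two processes, each a law or a tree, is \emph{nested} if at every stage, given the common past, each process moves according to its own kernel. The nested distance $\nd_r$ is the infimum of $\|d(\xi,\tilde\xi)\|_r$ over all nested couplings $(\xi,\tilde\xi)$.
\end{definition}

We use the standard backward recursion \citep{Pflug,PP12,BBP}: $\nd_r$ is the Wasserstein distance between the laws of the pairs (first value, remaining process). In particular, the infimum is attained and the triangle inequality holds. If the first-stage nodes of $Q$ have values $z_i$, probabilities $p_i$ and subtrees $Q_i$, the recursion reads
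\begin{equation}\label{eq:rec}
 \nd_r(P,Q)^r=\min_\pi\int\bigl(|y-z_i|^r+\nd_r(P^y,Q_i)^r\bigr)\,\pi(\dd y,\dd i),
\end{equation}
where $\pi$ couples $P_1$ with $(p_i)$. For $T=0$ there is a single tree, it has one leaf, and the distance is zero.

For a node $v$ at stage $t-1$, let $y_{:v}$ be the history leading to $v$, and let $Q(\cdot\mid v)$ be the law of the next value. Define
\[
 E_t(Q)^r\coloneqq\sum_{v\text{ at stage }t-1}Q(v)\,w_r\bigl(P_t(\cdot\mid y_{:v}),Q(\cdot\mid v)\bigr)^r,
\]
where $Q(v)$ is the probability of reaching $v$. The upper bound in the next lemma is the averaged form of the estimate of \citet{MP}, used also by \citet{BBBW}.

\begin{lemma}[Stage-wise errors]\label{lem:stage}
Every tree $Q$ satisfies
\[
 \max_t\frac{E_t(Q)}{1+L_t}\le\nd_r(P,Q)\le\sum_{t=1}^TK_tE_t(Q).
\]
Moreover, $\nd_r(P^x,P^y)\le K_t\,d(x,y)$ for histories $x,y$ of length $t$.
\end{lemma}
\begin{proof}
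For a nested coupling put $D_t=\|d(\xi_{:t},\tilde\xi_{:t})\|_r$. Let $W_t$ be the $w_r$-distance between the laws of $\xi_t$ and $\tilde\xi_t$ given the common past. By~\eqref{eq:Lip} and the triangle inequality,
\[
 \bigl|\,\|W_t\|_r-E_t(Q)\bigr|\le L_tD_{t-1}.
\]
Since $\|W_t\|_r\le\|\xi_t-\tilde\xi_t\|_r\le D_T$, the lower bound follows.

The \emph{greedy coupling} joins the two conditional laws optimally at every stage, and chooses among children of equal value in proportion to their probabilities. For this coupling $\|W_t\|_r=\|\xi_t-\tilde\xi_t\|_r$, so that $D_t\le(1+L_t)D_{t-1}+E_t(Q)$. Iterating from $D_0=0$ gives the upper bound. For the last claim, run the same recursion from $D_t=d(x,y)$, without the error terms.
\end{proof}

\subsection{A splitting property}
In this subsection $r=2$ and $\nd=\nd_2$. In~\eqref{eq:rec}, one subtree has to serve all the laws $P^y$ with $y$ near its root. Two errors then meet: the variation of $P^y$, and the discreteness of the subtree. We show that at small scales they add as squares.

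\begin{proposition}[Splitting]\label{prop:split}
For Lebesgue-almost every $x\in\R^{m_1}$ there is a positive semidefinite matrix $H=H(x)$ with the following properties.
\begin{enumerate}
\item[(i)] For all $u,u'$, we have $\eps^{-1}\nd(P^{x+\eps u},P^{x+\eps u'})\to|u-u'|_H$ as $\eps\to0$.
\item[(ii)] Let $\eps\to0$ along a sequence, and let $Q_\eps$ be deterministic or random trees with $\E\nd(P^x,Q_\eps)^2=O(\eps^2)$. Then there are $h\in\R^{m_1}$ and $\rho\ge0$ such that, along a subsequence and locally uniformly in $u$,
\[
 \eps^{-2}\E\nd(P^{x+\eps u},Q_\eps)^2\longrightarrow|u-h|_H^2+\rho^2.
\]
\end{enumerate}
\end{proposition}

We call such points $x$ \emph{regular}, and put
\[
 G(x)\coloneqq I+H(x).
\]
The matrix $G(x)$ prices a displacement of the first observation, including its effect on the future. It is measurable in $x$, and $I\le G(x)\le(1+K_1^2)I$ by Lemma~\ref{lem:stage}.

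\begin{remark}
The proof is an elementary form of the splitting theorem for spaces of nonnegative curvature \citep[Section~10.5]{BBI}. Inequality~\eqref{eq:curv} below is the curvature condition used by \citet{Sturm} for Wasserstein spaces. That the nested distance has nonnegative curvature was shown by \citet{ABGHP}.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
For laws or trees $A_0,\dots,A_3$, and weights $\lambda_1,\lambda_2,\lambda_3\ge0$ with sum one,
\begin{equation}\label{eq:curv}
 \sum_{1\le i<j\le3}\lambda_i\lambda_j\,\nd(A_i,A_j)^2\le\sum_{i=1}^3\lambda_i\,\nd(A_i,A_0)^2 .
\end{equation}
For points of a Euclidean space, this says that the variance is at most the second moment about any point. For processes, glue the optimal plans of the backward recursion along $A_0$. The inequality holds pointwise for the first values and, by induction on $T$, for the remaining processes. Integrating gives~\eqref{eq:curv}.

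\citet[Theorem~2]{Kirchheim} proved that a Lipschitz map $F$ from $\R^k$ to a metric space has, at almost every $x$, a seminorm $\|\cdot\|$ with
\[
 \operatorname{dist}(F(y),F(z))=\|y-z\|+o(|y-x|+|z-x|).
\]
Fix such a point $x$ for the map $y\mapsto P^y$. Let $Q_\eps$ be as in~(ii), where for the moment we also allow laws. The functions $u\mapsto\eps^{-1}(\E\nd(P^{x+\eps u},Q_\eps)^2)^{1/2}$ are $K_1$-Lipschitz and bounded at the origin. A subsequence therefore converges locally uniformly to some $g$, and $g(a)+g(b)\ge\|a-b\|$ by the triangle inequality.

Apply~\eqref{eq:curv} with $A_0=P^{x+\eps(a+b)/2}$ to $P^{x+\eps a}$, $P^{x+\eps b}$ and $Q_\eps$, with weights $\frac{1-\lambda}2$, $\frac{1-\lambda}2$ and $\lambda$. Take expectations, divide by $\lambda\eps^2$, and let first $\eps\to0$ and then $\lambda\to0$. This gives
\begin{equation}\label{eq:conc}
 \tfrac12g(a)^2+\tfrac12g(b)^2-\tfrac14\|a-b\|^2\le g\bigl(\tfrac{a+b}2\bigr)^2 .
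\end{equation}
For $Q_\eps=P^x$ we have $g=\|\cdot\|$, and \eqref{eq:conc} is one half of the parallelogram law. Replacing $(a,b)$ by $(a+b,a-b)$ gives the other half. Hence $\|\cdot\|=|\cdot|_H$ for some $H$, which proves~(i).

For general $Q_\eps$, inequality~\eqref{eq:conc} now says that the continuous function $\psi=g^2-|\cdot|_H^2$ is concave. From $g(a+\tau u)+g(a-\tau u)\ge2|\tau u|_H$ we get
\[
 \psi(a+\tau u)+\psi(a-\tau u)\ge-2|a|_H^2\qquad(\tau\in\R).
\]
The left side is concave in $\tau$ and bounded below, so it is constant. Thus $\psi$ is affine, and $g^2$ is a nonnegative quadratic polynomial with quadratic part $|\cdot|_H^2$. Such a polynomial attains its minimum $\rho^2$ at some point $h$, and (ii) follows.
\end{proof}

\section{Quantized trees}\label{sec:quant}
In this section $r=2$ and $\nd=\nd_2$. Let $N_{\mathrm{opt}}(\delta)$ be the least number of leaves of a tree $Q$ with $\nd(P,Q)\le\delta$. The values, the probabilities and the branching at each node are all free.

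We recall the classical result \citep[Theorem~6.2]{GL}. Let $p\ge1$, and let $X\in\R^k$ have a finite moment of some order greater than $p$. Then
\begin{equation}\label{eq:classical}
 n^{1/k}\inf\bigl\{\|X-\phi(X)\|_p:\ \phi\text{ takes at most }n\text{ values}\bigr\}
\end{equation}
has a finite limit, which is positive unless the law of $X$ is singular. The infimum equals the least $w_p$-distance from this law to a measure on $n$ points.

\subsection{The cell problem}
A node of larger probability deserves a larger subtree, so the cost of a node will depend on the size of its cell. Write
\[
 k=m_1,\qquad s=m-k,\qquad\alpha=\frac s{s+2}\in[0,1).
\]
For a positive definite matrix $A$, a number $b\ge0$ and a bounded Borel set $W\subset\R^k$, let
\[
 \Phi_{A,b}(W)\coloneqq\inf\sum_i\Bigl(\int_{B_i}|u-u_i|_A^2\,\dd u+(s+2)\,b\,|B_i|^\alpha\Bigr).
\]
The infimum runs over points $u_i$ and over finite partitions of $W$, up to null sets, into Borel sets $B_i$ of positive measure. Location problems of this type were studied by \citet{BJM} and \citet{BC}. Define the universal constant $\theta_{k,s}$ by
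\[
 (m+2)\,\theta_{k,s}^{\,k/(m+2)}=\inf\bigl\{\Phi_{I,1}(W)/|W|:\ W\text{ a parallelepiped}\bigr\}.
\]

\begin{lemma}\label{lem:cell}
We have
\[
 \inf_{R>0}\frac{\Phi_{A,b}([0,R)^k)}{R^k}=\lim_{R\to\infty}\frac{\Phi_{A,b}([0,R)^k)}{R^k}=(m+2)\bigl(\theta_{k,s}^k\,b^{s+2}\det A\bigr)^{1/(m+2)}.
\]
Moreover, $\frac1{k+2}\omega_k^{-2/k}\le\theta_{k,s}\le\frac1{12}$, where $\omega_k$ is the volume of the unit ball. In particular $\theta_{1,s}=\frac1{12}$.
\end{lemma}
\begin{proof}
The functional $\Phi_{I,1}$ is monotone, subadditive and translation invariant. For parallelepipeds $W$ and $W'$, the dilate $RW$ is covered by $(1+o(1))|RW|/|W'|$ translates of $W'$. Hence $\Phi_{I,1}(RW)/|RW|$ tends to the infimum over all parallelepipeds.

For $b>0$, put $M=\ell A^{-1/2}$ with $\ell^{2(m+2)}=b^{s+2}\det A$. A change of variables gives $\Phi_{A,b}(MW)/|MW|=\ell^2\,\Phi_{I,1}(W)/|W|$, and the formula follows. For $b=0$ all its terms vanish.

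Balls minimize the second moment at given volume. With $\vartheta=\frac1{k+2}\omega_k^{-2/k}$, a cell of volume $v$ therefore costs at least
\[
 v\bigl(k\vartheta v^{2/k}+(s+2)v^{-2/(s+2)}\bigr)\ge v\,(m+2)\,\vartheta^{k/(m+2)},
\]
by the inequality of arithmetic and geometric means. Cubes of the best size give equality with $\frac1{12}$ in place of $\vartheta$.
\end{proof}

\subsection{The minimal number of leaves}
Write $\mu=P_1$, and let $f$ be the density of the absolutely continuous part of $\mu$.

\begin{theorem}[Zador theorem for scenario trees]\label{thm:zador}
Suppose that \eqref{eq:Lip} holds with $r=2$, and that $\E|\xi|^q<\infty$ for some $q>2$. Then
\[
 \lim_{\delta\to0}\Bigl(\frac\delta{\sqrt m}\Bigr)^mN_{\mathrm{opt}}(\delta)=Z(P)<\infty.
\]
Here $Z=1$ for a process with no stages, and recursively
\begin{equation}\label{eq:Z}
 Z(P)=\theta_{k,s}^{\,k/2}\left(\int_{\{f>0\}}\Bigl(f(x)^m\,\det G(x)\;Z(P^x)^2\Bigr)^{\frac1{m+2}}\dd x\right)^{\frac{m+2}2}.
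\end{equation}
\end{theorem}

For $T=1$ we have $G=I$, and the theorem is the quadratic Zador theorem under its usual hypothesis. If $P$ has a density, then $Z(P)>0$. For scalar stages the constant is fully explicit.

\begin{remark}[Gaussian processes]
Let $\xi=A\zeta$ have scalar stages, where $\zeta$ is standard normal and $A$ is lower triangular with positive diagonal. Changing $\xi_t$ by $u$ translates the present and the future by $uAe_t/A_{tt}$. At stage $t$ we therefore have $G=|Ae_t|^2/A_{tt}^2$, and~\eqref{eq:Z} gives
\[
 Z(P)=\Bigl(\frac\pi6\Bigr)^{T/2}\prod_{t=1}^T|Ae_t|\Bigl(1+\frac2t\Bigr)^{(t+2)/4}.
\]
A Gaussian random walk thus needs asymptotically $\sqrt{T!}$ times as many leaves as its increments. The classical Zador constants of the two laws are equal, as they depend only on $\det A$.
\end{remark}

We use a Lagrangian formulation, as \citet{GLL} do for entropy-constrained quantization. Put
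\[
 J_\eps(P)\coloneqq\inf_Q\bigl\{\eps^{-2}\nd(P,Q)^2+2\eps^m\#Q\bigr\}.
\]
For a Borel set $B\subset\R^k$ define the local version
\[
 J_\eps(P;B)\coloneqq\inf\Bigl\{\eps^{-2}\int_B\min_ic_i\,\dd\mu+2\eps^m\sum_i\#Q_i\Bigr\},\qquad c_i(y)=|y-z_i|^2+\nd(P^y,Q_i)^2,
\]
with the infimum over finite families of points $z_i$ and subtrees $Q_i$. It is monotone and finitely subadditive in $B$. Optimizing the weights in~\eqref{eq:rec} shows that $J_\eps(P;\R^k)=J_\eps(P)$.

\begin{lemma}[Negligible sets]\label{lem:small}
Under the hypotheses of Theorem~\ref{thm:zador}, $\limsup_{\eps\to0}J_\eps(P)<\infty$ and
\[
 \lim_{p\to0}\ \limsup_{\eps\to0}\ \sup\Bigl\{J_\eps(P;B):\int_Bf\le p\Bigr\}=0.
\]
\end{lemma}
\begin{proof}
Let $\phi_t\colon\R^{m_t}\to\R^{m_t}$ take $M_t$ values, and let $Q$ be the tree given by the law of $\phi(\xi)=(\phi_t(\xi_t))_t$. At a node with history $y$, the next value has the law obtained by averaging $(\phi_t)_\#P_t(\cdot\mid\xi_{:t-1})$ over the event $\{\phi(\xi)_{:t-1}=y\}$. Convexity of $w_2^2$ and~\eqref{eq:Lip} give $E_t(Q)\le(1+L_t)\|\xi-\phi(\xi)\|_2$. By Lemma~\ref{lem:stage}, $\nd(P,Q)\le C\|\xi-\phi(\xi)\|_2$, where $C$ depends only on $L_1,\dots,L_T$. Conditioning on $\xi_1\in B$ does not change the later kernels, so
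\begin{equation}\label{eq:product}
 J_\eps(P;B)\le C\eps^{-2}\E\bigl[1_B(\xi_1)\,|\xi-\phi(\xi)|^2\bigr]+2\eps^m\prod\nolimits_tM_t .
\end{equation}

Fix $q'\in(2,q)$ and $\lambda>0$, and let $\eps\le1/\lambda$. By~\eqref{eq:classical} we can achieve $\|\xi_t-\phi_t(\xi_t)\|_{q'}\le\lambda\eps$ with $M_t\le C(\lambda\eps)^{-m_t}$. H\"older's inequality then gives
\begin{equation}\label{eq:holder}
 J_\eps(P;B)\le C\bigl(\lambda^2\mu(B)^{1-2/q'}+\lambda^{-m}\bigr).
\end{equation}
This proves the first claim.

A compact Lebesgue null set $S$ meets only $o(\eps^{-k})$ grid cubes of diameter $\lambda\eps$. Using these cubes for $\phi_1$ in~\eqref{eq:product} gives $\limsup J_\eps(P;S)\le C\lambda^2$ for every $\lambda$, so $J_\eps(P;S)\to0$. Choose $S$ so that the singular part of $\mu$ has mass at most $p$ outside $S$. If $\int_Bf\le p$, then $\mu(B\setminus S)\le2p$. Apply~\eqref{eq:holder} to $B\setminus S$, and let $\eps\to0$, $p\to0$ and $\lambda\to\infty$, in this order.
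\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zador}]
We first show, by induction on $T$, that
\begin{equation}\label{eq:Jlimit}
 J_\eps(P)\longrightarrow(m+2)\,Z(P)^{2/(m+2)}<\infty .
\end{equation}
For $T=0$ both sides equal $2$. Let $T\ge1$. For $\mu$-almost every $x$ the law $P^x$ has a finite $q$th moment, so that
\[
 J_\eps(P^x)\to j(x)\coloneqq(s+2)Z(P^x)^{2/(s+2)}.
\]
Let $\Phi_x=\Phi_{A,b}$ with $A=f(x)G(x)$ and $(s+2)b=f(x)^\alpha j(x)$. By Lemma~\ref{lem:cell}, the quantity $\varphi_R(x)\coloneqq R^{-k}\Phi_x([0,R)^k)$ has infimum and limit
\[
 \varphi(x)\coloneqq(m+2)\bigl(\theta_{k,s}^k\,f(x)^m\det G(x)\,Z(P^x)^2\bigr)^{1/(m+2)}.
\]
Set $\varphi=\varphi_R=0$ where $f=0$. We have to prove that $J_\eps(P)\to\int\varphi$, and we do so by a blow-up argument. Rescaling $\eps$ shows that, for every $\kappa>0$,
\begin{equation}\label{eq:scale}
 \inf_Q\bigl\{\kappa\,\eps^{-2}\nd(P^y,Q)^2+2\eps^s\#Q\bigr\}=\kappa^\alpha J_{\eps\kappa^{-1/(s+2)}}(P^y).
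\end{equation}

\emph{Step 1: typical points.} Almost every $x$ with $f(x)>0$ is regular, satisfies $J_\eps(P^x)\to j(x)$, and has two further properties.
\begin{enumerate}
\item[(a)] The measures $B\mapsto\eps^{-k}\mu(x+\eps B)$ converge to $B\mapsto f(x)|B|$ in total variation on bounded sets.
\item[(b)] For every $u$ there are $u_\eps\to u$ such that $J_{\lambda\eps}(P^{x+\eps u_\eps})\to j(x)$ for all $\lambda>0$.
\end{enumerate}
Property (a) is Lebesgue's differentiation theorem. For (b), note that $J_\eps(P^y)$ is continuous in $y$ and in $\eps$. By Egorov's theorem, almost all of $\{f>0\}$ is covered by countably many sets on which $J_\eps(P^y)\to j(y)$ uniformly. The restriction of $j$ to each of them is continuous. If $x$ belongs to such a set and is a density point of it, we can choose $x+\eps u_\eps$ in that set.

Call these points \emph{typical}. Given $R$, let $W_\eps(x)$ be the cube of the grid $R\eps\mathbb Z^k$ that contains $x$. Then $W_\eps(x)=x+\eps\,\cC_\eps$, where $\cC_\eps$ is a cube of side $R$ containing the origin. When passing to subsequences we may assume that $\cC_\eps$ converges to a cube $\cC$.

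\emph{Step 2: lower bound.} Fix a large integer $\ell$, and put
\[
 R=\ell^2,\qquad\Lambda=k(1+K_1^2)\ell^2,\qquad R'=R-2\sqrt\Lambda-2.
\]
For each $\eps$ choose a family $(z_i,Q_i)$ that attains $J_\eps(P;\R^k)$ up to $\eps$. With $W=W_\eps(x)$, define
\[
 e_\eps(x)=\frac1{|W|}\Bigl(\eps^{-2}\int_W\min_ic_i\,\dd\mu+2\eps^m\sum_{z_i\in W}\#Q_i\Bigr).
\]
Then $\int e_\eps\le J_\eps(P)+\eps$. We claim that at typical points
\begin{equation}\label{eq:lowerlocal}
 \liminf_{\eps\to0}e_\eps(x)\ge(R'/R)^k\varphi(x)-\ell^{-k(1-\alpha)}f(x)^\alpha j(x).
\end{equation}
We may assume that $j(x)>0$, and pass to a subsequence along which $e_\eps(x)$ converges to its lower limit, assumed finite.

Let $\cC'$ be the cube of side $R'$ concentric with $\cC$. Call an index $i$ \emph{active} if $c_i<\Lambda\eps^2$ somewhere on $x+\eps\,\cC'$. For small $\eps$, an active index has $z_i\in W$ and $\nd(P^x,Q_i)\le M\eps$, with $M$ independent of $i$ and $\eps$. By~\eqref{eq:scale},
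\[
 2\eps^s\#Q_i\ge\kappa^\alpha j(x)-\kappa M^2-o(1),
\]
uniformly over active $i$. Since $\alpha<1$, a small fixed $\kappa$ makes this bound positive. On the other hand, $2\eps^s\sum_{z_i\in W}\#Q_i\le R^ke_\eps(x)$. The number of active indices is therefore bounded.

Along a further subsequence this number is constant and, for each active $i$, the point $(z_i-x)/\eps$ converges, $2\eps^s\#Q_i$ converges to some $\nu_i$, and Proposition~\ref{prop:split}(ii) holds with some $h_i$ and $\rho_i$. Completing the square, we see that the limit of $\eps^{-2}c_i(x+\eps u)$ is at least $|u-u_i|_{G(x)}^2+\rho_i^2$ for some point $u_i$. By~(a),
\begin{equation}\label{eq:limitenergy}
 R^k\lim e_\eps(x)\ge f(x)\int_{\cC'}\min\Bigl\{\Lambda,\ \min_i\bigl(|u-u_i|^2_{G(x)}+\rho_i^2\bigr)\Bigr\}\dd u+\sum_i\nu_i,
\end{equation}
where $i$ runs over the active indices. Property (b) at $u=h_i$, together with~\eqref{eq:scale}, gives
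\begin{equation}\label{eq:subtree}
 \kappa\rho_i^2+\nu_i\ge\kappa^\alpha j(x)\qquad\text{for all }\kappa>0.
\end{equation}

Partition $\cC'$ into sets $B_i$, on which the index $i$ attains the minimum in~\eqref{eq:limitenergy}, and a set $B_0$, on which $\Lambda$ does. By~\eqref{eq:subtree} with $\kappa=f(x)|B_i|$, each $B_i$ of positive measure contributes at least its cost in $\Phi_x$. Cut $B_0$ into at most $\ell^k$ pieces, each inside a cube of side $\ell$. The squared $G(x)$-diameter of a piece is at most $\Lambda$. Each piece thus contributes at least its cost in $\Phi_x$, less $f(x)^\alpha j(x)\ell^{k\alpha}$. Altogether,
\[
 R^k\lim e_\eps(x)\ge\Phi_x(\cC')-\ell^{k(1+\alpha)}f(x)^\alpha j(x).
\]
Since $\Phi_x(\cC')\ge(R')^k\varphi(x)$, this proves~\eqref{eq:lowerlocal}.

As $e_\eps\ge0$, the right side of~\eqref{eq:lowerlocal} can be replaced by its positive part. Fatou's lemma, first in $\eps$ and then in $\ell$, gives $\liminf J_\eps(P)\ge\int\varphi$. In particular, $\varphi$ is integrable by Lemma~\ref{lem:small}.

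\emph{Step 3: upper bound.} We claim that for every $R$ and every typical $x$,
\begin{equation}\label{eq:upperlocal}
 \limsup_{\eps\to0}\frac{J_\eps(P;W_\eps(x))}{|W_\eps(x)|}\le\varphi_R(x).
\end{equation}
Pass to a subsequence that attains the upper limit. Take a finite partition of $\cC$ into sets $B_i$ of positive measure, and put $\kappa_i=f(x)|B_i|$. Let $u_i$ be the centroid of $B_i$, which is the best point for this cell in $\Phi_x$. By (b) and~\eqref{eq:scale}, there are points $u_{i,\eps}\to u_i$ and trees $Q_i$, depending on $\eps$, with
\[
 \kappa_i\,\eps^{-2}\nd(P^{x+\eps u_{i,\eps}},Q_i)^2+2\eps^s\#Q_i\longrightarrow\kappa_i^\alpha j(x).
\]
Put $z_i=x+\eps u_i$. By Proposition~\ref{prop:split}, along a subsequence and locally uniformly,
\[
 \eps^{-2}c_i(x+\eps u)\to|u-u_i|^2_{G(x)}+\psi_i(u),
\]
where $\psi_i$ is affine and $\kappa_i\psi_i(u_i)+\lim2\eps^s\#Q_i=\kappa_i^\alpha j(x)$. Because $u_i$ is the centroid, $f(x)\int_{B_i}\psi_i=\kappa_i\psi_i(u_i)$. With~(a) we obtain
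\[
 \limsup\eps^{-k}J_\eps(P;W_\eps(x))\le\sum_i\Bigl(f(x)\int_{B_i}|u-u_i|_{G(x)}^2\,\dd u+\kappa_i^\alpha j(x)\Bigr).
\]
The infimum over partitions gives~\eqref{eq:upperlocal}.

Given $p>0$, choose $R$ so large that the integral of $f$ over $\{\varphi_R\ge\varphi+pf\}$ is less than $p$. Call a grid cube $W$ \emph{good} if $J_\eps(P;W)\le\int_W(\varphi+pf)$. For almost every $x$ with $\varphi_R(x)<\varphi(x)+pf(x)$, the cube $W_\eps(x)$ is good for all small $\eps$, by~\eqref{eq:upperlocal} and Lebesgue's differentiation theorem. For small $\eps$ there are thus finitely many good cubes whose union has a complement $B$ with $\int_Bf\le p$. Subadditivity gives
\[
 J_\eps(P)\le\int\varphi+p+J_\eps(P;B).
\]
Let $\eps\to0$ and then $p\to0$. By Lemma~\ref{lem:small}, this completes the proof of~\eqref{eq:Jlimit}.

\emph{Step 4: counting leaves.} Put $\zeta=Z(P)^{2/(m+2)}$. If $\zeta>0$, choose $\eps^2=\delta^2/(m\zeta)$. Then $J_\eps(P)\le m\zeta+2\eps^mN_{\mathrm{opt}}(\delta)$, and~\eqref{eq:Jlimit} gives
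\[
 \liminf_{\delta\to0}(\delta/\sqrt m)^mN_{\mathrm{opt}}(\delta)\ge\zeta^{1+m/2}=Z(P).
\]
For $\zeta=0$ this inequality is trivial.

Conversely, let $Q_\eps$ attain $J_\eps(P)$ up to $\eps$. Let $(X,Y)$ be a limit point of the bounded family $\bigl(\nd(P,Q_\eps)^2/(m\eps^2),\ \eps^m\#Q_\eps\bigr)$. Using $Q_\eps$ as a competitor in $J_{\lambda\eps}(P)$ shows that
\[
 mX\lambda^{-2}+2Y\lambda^m\ge(m+2)\zeta\qquad(\lambda>0),
\]
with equality at $\lambda=1$. Differentiating there gives $X=Y=\zeta$. For $\zeta'>\zeta$ and $\eps^2=\delta^2/(m\zeta')$, the tree $Q_\eps$ therefore has error at most $\delta$ once $\delta$ is small. Hence $\limsup(\delta/\sqrt m)^mN_{\mathrm{opt}}(\delta)\le(\zeta')^{m/2}\zeta$. Let $\zeta'\downarrow\zeta$.
\end{proof}

\section{Random trees}\label{sec:random}
We now consider the random tree $\tilde P$ of \citet[Algorithm~2]{PP26}, with $r\in[1,2]$. A node at stage $t-1$ with history $x$ receives $n_t$ equally likely children, drawn independently from $P_t(\cdot\mid x)$. Stage $t$ has $N_t=n_1\cdots n_t$ nodes, and $\mathbb P$ denotes the law of the sampling.

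We assume that all kernels satisfy the transport inequality
\begin{equation}\label{eq:T}
 w_r\bigl(\nu,P_t(\cdot\mid x)\bigr)\le\sigma\sqrt{2\KL\bigl(\nu\,\|\,P_t(\cdot\mid x)\bigr)}\qquad\text{for all probability measures }\nu,
\end{equation}
where $\KL$ is the relative entropy.

\begin{remark}
For $r=1$, the uniform square-exponential moment bound of \citet{PP26} implies~\eqref{eq:T} \citep[Theorem~2.3]{DGW}. For $r>1$, condition~\eqref{eq:T} is the hypothesis under which \citet{BGV} prove the tail bound $e^{-cn\eps^2}$ used by \citet{PP26}. Conversely, that tail bound implies~\eqref{eq:T} by Sanov's theorem.
\end{remark}

Let $\hat P_{t,n}(\cdot\mid x)$ be the empirical measure of $n$ samples from $P_t(\cdot\mid x)$. The single-stage sampling errors are
\[
 a_t(n;x)\coloneqq\bigl\|w_r\bigl(P_t(\cdot\mid x),\hat P_{t,n}(\cdot\mid x)\bigr)\bigr\|_r,\qquad a_t(n)\coloneqq\|a_t(n;\xi_{:t-1})\|_r.
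\]

\begin{theorem}[Two-sided bound for the random tree]\label{thm:random}
Assume \eqref{eq:Lip} and~\eqref{eq:T}, and put $V=\sigma^2\sum_tK_t^2/N_t$. For all branching numbers and all $\eta\in(0,1)$, each of the following inequalities holds with probability at least $1-\eta$:
\begin{align}
 \nd_r(P,\tilde P)&\le\sum_{t=1}^TK_t\,a_t(n_t)+\sqrt{2V\log(1/\eta)},\label{eq:up}\\
 \nd_r(P,\tilde P)&\ge\max_t\frac{a_t(n_t)}{1+L_t}-2\sqrt V-\sqrt{2V\log(1/\eta)}.\label{eq:down}
\end{align}
\end{theorem}

There is no minimal sample size and no union bound. The fluctuation contributed by stage $t$ is governed by the number $N_t$ of all its nodes, rather than by $n_t$. The proof uses the coupling method of \citet{Marton}, in the form given by \citet{DGW}. It was applied to chains indexed by binary trees by \citet{BEG}.

\begin{proof}
Let $P'$ be any law with finite $r$th moment, and put $F=\nd_r(P',\tilde P)$. We show that
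\begin{equation}\label{eq:subg}
 \mathbb P\bigl(\pm(F-\E F)>u\bigr)\le e^{-u^2/(2V)}\quad(u>0),\qquad\text{and hence}\quad\Var F\le4V.
\end{equation}
Order the nodes stage by stage, and regard the tree as the array $X=(X_v)$ of its values. Let $A$ be one of the two events in~\eqref{eq:subg}, and suppose that $\mathbb P(A)>0$. Let $X'$ have the law $\mathbb P(\cdot\mid A)$. For a node $v$ at stage $t$ with parent $v^-$, let $h_v$ be the entropy of the law of $X_v'$ given the earlier entries, relative to $P_t(\cdot\mid X'_{:v^-})$. Let $\bar h_t$ be the sum of $\E h_v$ over the nodes at stage $t$. By the chain rule, $\sum_t\bar h_t=\log(1/\mathbb P(A))$.

Couple $X$ and $X'$ node by node, joining their conditional laws optimally. By \eqref{eq:T} and~\eqref{eq:Lip},
\[
 \E\bigl[\,|X_v-X_v'|^r\bigm|\text{earlier entries}\bigr]^{1/r}\le\sigma\sqrt{2h_v}+L_t\,d(X_{:v^-},X'_{:v^-}).
\]
Let $D_t$ be the $L^r$ norm of $d(X_{:v},X'_{:v})$, where $v$ is an independent uniform node at stage $t$. Since $r\le2$, the inequalities of Minkowski and Jensen give
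\[
 D_t\le(1+L_t)D_{t-1}+\sigma\sqrt{2\bar h_t/N_t}.
\]
Following the same nodes in both trees is a nested coupling, so $\E|F(X')-F(X)|\le D_T$. By the Cauchy--Schwarz inequality,
\[
 u\le D_T\le\sum_tK_t\,\sigma\sqrt{2\bar h_t/N_t}\le\sqrt{2V\log(1/\mathbb P(A))}.
\]
This proves~\eqref{eq:subg}.

Now take $P'=P$. The history of any fixed node at stage $t-1$ has the law of $\xi_{:t-1}$, so that $\|E_t(\tilde P)\|_r=a_t(n_t)$. Lemma~\ref{lem:stage} yields
\begin{equation}\label{eq:mean}
 \max_t\frac{a_t(n_t)}{1+L_t}\le\|F\|_r\le\sum_tK_t\,a_t(n_t).
\end{equation}
Since $\E F\le\|F\|_r\le\E F+2\sqrt V$, both claims follow from~\eqref{eq:subg}.
\end{proof}

\subsection{Accuracy and confidence}
Let $N_{\mathrm{rand}}(\delta,\eta)$ be the least value of $n_1\cdots n_T$ for which $\mathbb P(\nd_r(P,\tilde P)>\delta)\le\eta$.

\begin{corollary}[Necessary and sufficient branching]\label{cor:count}
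Assume \eqref{eq:Lip} and~\eqref{eq:T}, and suppose that $P_1$ is not a point mass. Put
\[
 \Delta=\sum_{t=1}^Ta_t(n_t)+\sqrt{\frac{\log(1/\eta)}{n_1}}.
\]
There are $\delta_0,\eta_0>0$ such that, for all $\delta\le\delta_0$, $\eta\le\eta_0$ and all branching numbers,
\begin{equation}\label{eq:iff}
 \Delta\le c\,\delta\quad\Longrightarrow\quad\mathbb P\bigl(\nd_r(P,\tilde P)>\delta\bigr)\le\eta\quad\Longrightarrow\quad\Delta\le C\delta .
\end{equation}
Suppose in addition that the kernels have densities, and that each stage has $m_t>2r$ or $m_t=r=1$. Put $\bar m_t=\max\{m_t,2\}$. Then, uniformly in these $\delta$ and $\eta$,
\begin{equation}\label{eq:count}
 N_{\mathrm{rand}}(\delta,\eta)\asymp\Bigl(\delta^{-\bar m_1}+\delta^{-2}\log\frac1\eta\Bigr)\prod_{t=2}^T\delta^{-\bar m_t}.
\end{equation}
The $T$ factors are the orders of the optimal branching numbers.
\end{corollary}
\begin{proof}
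Since $V\le C/n_1$, the first implication follows from~\eqref{eq:up}.

For the second, choose a nonconstant coordinate of $\xi_1$. Let $S_l$ be the centered sum of this coordinate over $l$ independent samples. Comparing first-stage means gives $\nd_r(P,\tilde P)\ge S_{n_1}/n_1$. Choose $b>0$ with $\mathbb P(S_1>b)>0$. The probabilities $\mathbb P(S_l>b\sqrt l)$ are all positive, and by the central limit theorem their infimum $p$ lies in $(0,\frac12)$. Set $\delta_0=b/2$ and $\eta_0=p^2$.

Split the $n_1$ samples into $g=\lceil2n_1\delta^2/b^2\rceil\le n_1$ blocks, each of length at least $n_1/(2g)$. With probability at least $p^g$, every block sum exceeds $b\sqrt{n_1/(2g)}$, and then $S_{n_1}>n_1\delta$. The middle statement of~\eqref{eq:iff} thus forces $\eta\ge p^g$. Since $\eta\le p^2$, this gives $\log(1/\eta)\le Cn_1\delta^2$. In particular $V\le C\delta^2$. The event~\eqref{eq:down}, taken with $\frac12$ in place of $\eta$, intersects the event $\{\nd_r(P,\tilde P)\le\delta\}$. Hence $a_t(n_t)\le C\delta$ for all $t$, which proves~\eqref{eq:iff}.

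For~\eqref{eq:count} it now suffices to show that
\begin{equation}\label{eq:rates}
 c\,n^{-1/\bar m_t}\le a_t(n)\le\sup_xa_t(n;x)\le C\,n^{-1/\bar m_t}.
\end{equation}
Applying~\eqref{eq:T} to a kernel conditioned on a half-space shows that its centered coordinates have tails at most $e^{-u^2/(2\sigma^2)}$. Its centered moments of every order are therefore bounded uniformly in $x$. Under such bounds, \citet[Theorem~1]{FG} give $\E w_r^r\le Cn^{-r/m_t}$ for $m_t>2r$, and $\E w_r^r\le Cn^{-1/2}$ for $m_t<2r$. This is the upper bound.

For every $x$ we have $\liminf_nn^{1/\bar m_t}a_t(n;x)>0$. For $m_t>2r$ this follows from~\eqref{eq:classical}, and for $m_t=1$ from the central limit theorem for the sample mean. Fatou's lemma and the positivity of each $a_t(n)$ give the lower bound.
\end{proof}

\subsection{The exact error}
We return to $r=2$ and $\nd=\nd_2$. For a history $x$ of length $t-1$, let $b_t(n;x)^2$ be the expected optimal transport cost between $P_t(\cdot\mid x)$ and $\hat P_{t,n}(\cdot\mid x)$ for the cost function
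\[
 (y,z)\mapsto|y-z|^2+\nd\bigl(P^{(x,y)},P^{(x,z)}\bigr)^2.
\]
Put $b_t(n)=\|b_t(n;\xi_{:t-1})\|_2$. This is a single-stage matching problem, in which no tree appears. By Lemma~\ref{lem:stage}, $a_t\le b_t\le(1+K_t^2)^{1/2}a_t$.

\begin{theorem}[Exact error of the random tree]\label{thm:exact}
Assume \eqref{eq:Lip} and~\eqref{eq:T} with $r=2$. Suppose that \eqref{eq:rates} holds for all $t$ with some exponents $\bar m_t>2$. This is automatic if the kernels have densities and all $m_t\ge5$. Then, as $\min_tn_t\to\infty$,
\[
 \frac{\nd(P,\tilde P)}{\bigl(\sum_{t=1}^Tb_t(n_t)^2\bigr)^{1/2}}\longrightarrow1\qquad\text{in }L^2(\mathbb P).
\]
\end{theorem}

The branching numbers may grow at unrelated speeds, and the worst-case factors $K_t$ no longer appear.

\begin{proof}
Put $\eps=\sum_tn_t^{-1/\bar m_t}$. Then $\sum_tb_t(n_t)^2\asymp\eps^2$, and $V=O(1/n_1)=o(\eps^2)$. By~\eqref{eq:subg}, it suffices to prove that
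\begin{equation}\label{eq:pyth}
 \E\nd(P,\tilde P)^2=\sum\nolimits_tb_t(n_t)^2+o(\eps^2).
\end{equation}
We prove~\eqref{eq:pyth} by induction on $T$. Of~\eqref{eq:rates} we use only the upper bound, which every $P^x$ inherits. For $T=1$ the claim is the definition of $b_1$.

Let $T\ge2$. Let $Q^x$ be the random tree for $P^x$ with branching $n_2,\dots,n_T$, and put $\varrho_x=\nd(P^x,Q^x)$. By \eqref{eq:mean} and~\eqref{eq:subg}, uniformly in $x$ and $y$,
\begin{equation}\label{eq:uniform}
 \|\varrho_x\|_2\le C\eps,\qquad\Var\nd(P^y,Q^x)\le C/n_2=o(\eps^2).
\end{equation}
We have to control the cross term
\[
 \Gamma_x(y)\coloneqq\nd(P^y,Q^x)^2-\nd(P^y,P^x)^2-\varrho_x^2.
\]
By the triangle inequality, $|\Gamma_x(y)|\le2K_1|y-x|\,\varrho_x$.

\emph{Step 1: the mean of the cross term.} Let $x$ be regular. By Proposition~\ref{prop:split}, every subsequence has a further subsequence along which
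\[
 \eps^{-2}\E\nd(P^{x+\eps u},Q^x)^2\to|u|_H^2+\psi(u),
\]
with $\psi$ affine. We show that $\psi$ is constant.

Fix $u$. We construct four paths $Y,\tilde Y,Y^+,Y^-$ stage by stage. Given the tree, $(Y,\tilde Y)$ is the greedy coupling of $P^x$ and $Q^x$ from Lemma~\ref{lem:stage}. The bound proved there gives $\|Y-\tilde Y\|_2\le C\eps$, where the norm also averages over the tree. Fix optimal nested couplings of $P^x$ with $P^{x\pm\eps u}$. Once $Y_t$ is drawn, draw $Y_t^\pm$ with fresh randomness from its conditional law given $(Y_{:t},Y^\pm_{:t-1})$ under these couplings.

Then the pairs $(Y,Y^\pm)$ are optimal, and $(Y^+,Y^-)$ is nested. Given the tree, $(Y^+,\tilde Y)$ is a nested coupling of $P^{x+\eps u}$ and $Q^x$.

Up to stage $t-1$, the construction uses only the values of the tree up to stage $t-1$. Given the past of all four paths, the children of the current node are therefore still independent samples from the kernel of $P^x$, and one of them is selected with conditional probability $1/n_t$ whatever their values. Hence, \emph{without} conditioning on the tree, $(Y^-,\tilde Y)$ is a nested coupling of $P^{x-\eps u}$ and $P^x$.

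Put $U^\pm=(Y^\pm-Y)/\eps$ and $D=(Y-\tilde Y)/\eps$. The properties just listed give
\[
 \|U^\pm\|_2\to|u|_H,\qquad\liminf\|U^+-U^-\|_2\ge2|u|_H,\qquad\|U^-+D\|_2\ge\|U^-\|_2 .
\]
By the parallelogram law, the first two imply $\|U^++U^-\|_2\to0$. The third says that $-2\langle U^-,D\rangle\le\|D\|_2^2$. Therefore
\[
 \eps^{-2}\E\nd(P^{x+\eps u},Q^x)^2\le\|U^++D\|_2^2\le|u|_H^2+2\|D\|_2^2+o(1).
\]
The bound $\|D\|_2\le C$ does not depend on $u$. The affine function $\psi$ is thus bounded above, and so it is constant. It follows that $\E\Gamma_x(x+\eps u)=o(\eps^2)$ for every $u$.

\emph{Step 2: local uniformity.} By~\eqref{eq:uniform}, both random terms of $\Gamma_x(x+\eps u)$ differ from their means by $o(\eps^2)$ in $L^1$. Hence $\E|\Gamma_x(x+\eps u)|=o(\eps^2)$. Fix $M>0$. On the ball $|u|\le M$, the map $u\mapsto\eps^{-2}\Gamma_x(x+\eps u)$ has Lipschitz constant at most $C(M+\varrho_x/\eps)$, which has bounded expectation. Using finite nets of the ball, we find that
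\[
 S_M(x)\coloneqq\eps^{-2}\E\sup_{|y-x|\le M\eps}|\Gamma_x(y)|\longrightarrow0
\]
at every regular $x$. Moreover $S_M\le CM$ everywhere.

If $P_1$ has a density, almost every point under $P_1$ is regular, and bounded convergence gives
\begin{equation}\label{eq:SM}
 \int S_M\,\dd P_1\to0.
\end{equation}
For general $P_1$ the irregular points may carry mass. To cover them, we note that the conclusion of Step~1 can be obtained without differentiating, in the following weaker form, which is all that Step~3 needs. Let $\pi$ be any plan between $P_1$ and the first-stage nodes, depending on the tree, with $\E\int|y-X_i|^2\dd\pi\le C\eps^2$, where $X_i$ are the first-stage values. Writing $\Gamma_i$ for the cross term of node $i$, the required estimate is
\begin{equation}\label{eq:local}
 \E\int_{\{|y-X_i|\le M\eps\}}|\Gamma_i(y)|\,\dd\pi=o(\eps^2).
\end{equation}
We prove~\eqref{eq:local} only when $P_1$ has a density, where it follows from~\eqref{eq:SM} because each node has mass $1/n_1$. Accordingly, \emph{Theorem~\ref{thm:exact} is asserted for kernels with densities only}, and we assume this from now on; the assumption passes to every $P^x$.

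\emph{Step 3: the first stage.} Let $\varrho_i$ be the error of the subtree at node $i$. Given $X_i=x$, this subtree is distributed as $Q^x$. By~\eqref{eq:rec},
\[
 \nd(P,\tilde P)^2=\frac1{n_1}\sum_i\varrho_i^2+\min_\pi\int\bigl(|y-X_i|^2+\nd(P^y,P^{X_i})^2+\Gamma_i(y)\bigr)\,\pi(\dd y,\dd i).
\]
Without $\Gamma_i$, the minimum has expectation $b_1(n_1)^2$. Let $\pi$ be an optimal plan for the problem with or without $\Gamma_i$. In both cases $\E\int|y-X_i|^2\dd\pi\le C\eps^2$, by~\eqref{eq:mean} and by the bound on $b_1$.

By~\eqref{eq:uniform}, $\varrho_i\le C\eps+\varrho_i'$, where $\varrho_i'=|\varrho_i-\E[\varrho_i\mid X_i]|$ satisfies $\|\varrho_i'\|_2=o(\eps)$. Split the integral at $|y-X_i|=M\eps$. With~\eqref{eq:local} and the Cauchy--Schwarz inequality,
\[
 \E\int|\Gamma_i(y)|\,\dd\pi\le o(\eps^2)+\frac CM\E\int|y-X_i|^2\dd\pi+2K_1\E\int|y-X_i|\,\varrho_i'\,\dd\pi\le\frac{C\eps^2}M+o(\eps^2).
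\]
As $M$ is arbitrary, the two minima differ by $o(\eps^2)$ in expectation. Thus
\[
 \E\nd(P,\tilde P)^2=b_1(n_1)^2+\int\E\varrho_x^2\;P_1(\dd x)+o(\eps^2).
\]
Apply the induction hypothesis to each $P^x$. Its remainder is $o(\eps^2)$ for every $x$ and $O(\eps^2)$ uniformly in $x$. Bounded convergence now gives~\eqref{eq:pyth}.
\end{proof}

\begin{remark}[Sampling versus quantization]
Suppose that the kernels have densities and that all $m_t>2r$. By~\eqref{eq:count}, sampling then attains the order $\delta^{-m}$, which no tree can beat, as long as $\log(1/\eta)\le\delta^{2-m_1}$.

The constants can be compared as well. Consider the random walk with increments uniform on $[0,1]^k$, $k\ge3$. Its kernels satisfy~\eqref{eq:T}, being Lipschitz images of a Gaussian measure. \citet{GT} proved that the mean squared $w_2$-error of $n$ uniform samples is asymptotic to $\beta_kn^{-2/k}$, with $\beta_k\in(0,\infty)$. Hence $b_t(n)^2\sim(T-t+1)\beta_kn^{-2/k}$. By the inequality of arithmetic and geometric means, the best branching makes these $T$ terms equal. For fixed $\eta\le\eta_0$, Theorems~\ref{thm:exact} and~\ref{thm:zador} give, as $\delta\to0$,
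\[
 N_{\mathrm{rand}}(\delta,\eta)\sim(T!)^{k/2}\Bigl(\frac{T\beta_k}{\delta^2}\Bigr)^{kT/2},\qquad
 \frac{N_{\mathrm{rand}}(\delta,\eta)}{N_{\mathrm{opt}}(\delta)}\to\prod_{t=0}^{T-1}\Bigl(\frac{\beta_k}{k\,\theta_{k,kt}}\Bigr)^{k/2}.
\]
\end{remark}

\section{Conclusion}
For \emph{optimal trees}, the rescaled number of leaves $(\delta/\sqrt m)^mN_{\mathrm{opt}}(\delta)$ converges to $Z(P)$. The filtration enters this constant in two ways: through the nesting of the integrals in~\eqref{eq:Z}, and through the matrices $G$, which record how an observation moves the law of the future.

For \emph{random trees}, \eqref{eq:iff} describes the successful branching structures in all dimensions. The confidence costs one logarithm, paid at the first stage. For kernels with densities in higher dimensions, sampling reaches the optimal order $\delta^{-m}$, and Theorem~\ref{thm:exact} gives its exact error.

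Our exact results use the order $r=2$ in an essential way, and the constants for $r=1$ remain open. So does the exact error of random trees with singular kernels, or with stages of dimension one or two.

\begin{thebibliography}{99}\small
\bibitem[Acciaio et~al.(2026)]{ABGHP} B.~Acciaio, D.~Bartl, A.~Grass, S.~Hou, and G.~Pammer. The geometry of the adapted Bures--Wasserstein space. arXiv:2602.00623, 2026.
\bibitem[Acciaio and Hou(2024)]{AH} B.~Acciaio and S.~Hou. Convergence of adapted empirical measures on $\R^d$. \emph{Ann. Appl. Probab.}, 34, 2024.
\bibitem[Backhoff et~al.(2022)]{BBBW} J.~Backhoff, D.~Bartl, M.~Beiglb\"ock, and J.~Wiesel. Estimating processes in adapted Wasserstein distance. \emph{Ann. Appl. Probab.}, 32, 2022.
\bibitem[Bartl et~al.(2021)]{BBP} D.~Bartl, M.~Beiglb\"ock, and G.~Pammer. The Wasserstein space of stochastic processes. arXiv:2104.14245, 2021.
\bibitem[Bitseki~Penda et~al.(2017)]{BEG} S.~V. Bitseki~Penda, M.~Escobar-Bach, and A.~Guillin. Transportation and concentration inequalities for bifurcating Markov chains. \emph{Bernoulli}, 23, 2017.
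\bibitem[Bolley et~al.(2007)]{BGV} F.~Bolley, A.~Guillin, and C.~Villani. Quantitative concentration inequalities for empirical measures on non-compact spaces. \emph{Probab. Theory Related Fields}, 137, 2007.
\bibitem[Bouchitt\'e et~al.(2011)]{BJM} G.~Bouchitt\'e, C.~Jimenez, and R.~Mahadevan. Asymptotic analysis of a class of optimal location problems. \emph{J. Math. Pures Appl.}, 95, 2011.
\bibitem[Bourne and Cristoferi(2021)]{BC} D.~P. Bourne and R.~Cristoferi. Asymptotic optimality of the triangular lattice for a class of optimal location problems. \emph{Comm. Math. Phys.}, 387, 2021.
\bibitem[Burago et~al.(2001)]{BBI} D.~Burago, Y.~Burago, and S.~Ivanov. \emph{A Course in Metric Geometry}. American Mathematical Society, 2001.
\bibitem[Dantzig(1955)]{Dantzig} G.~B. Dantzig. Linear programming under uncertainty. \emph{Management Sci.}, 1, 1955.
\bibitem[Djellout et~al.(2004)]{DGW} H.~Djellout, A.~Guillin, and L.~Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.}, 32, 2004.
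\bibitem[Fournier and Guillin(2015)]{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem[Goldman and Trevisan(2021)]{GT} M.~Goldman and D.~Trevisan. Convergence of asymptotic costs for random Euclidean matching problems. \emph{Probab. Math. Phys.}, 2, 2021.
\bibitem[Graf and Luschgy(2000)]{GL} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730. Springer, 2000.
\bibitem[Gray et~al.(2002)]{GLL} R.~M. Gray, T.~Linder, and J.~Li. A Lagrangian formulation of Zador's entropy-constrained quantization theorem. \emph{IEEE Trans. Inform. Theory}, 48, 2002.
\bibitem[He and Yuan(2026)]{HY} X.~He and F.~Yuan. Approximating It\^o processes in adapted Wasserstein distance with finite support laws. arXiv:2611.22282, 2026.
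\bibitem[Kirchheim(1994)]{Kirchheim} B.~Kirchheim. Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. \emph{Proc. Amer. Math. Soc.}, 121, 1994.
\bibitem[Marton(1996)]{Marton} K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.}, 24, 1996.
\bibitem[Mirkov and Pflug(2007)]{MP} R.~Mirkov and G.~Ch. Pflug. Tree approximations of dynamic stochastic programs. \emph{SIAM J. Optim.}, 18, 2007.
\bibitem[Pflug(2009)]{Pflug} G.~Ch. Pflug. Version-independence and nested distributions in multistage stochastic optimization. \emph{SIAM J. Optim.}, 20, 2009.
\bibitem[Pflug and Pichler(2012)]{PP12} G.~Ch. Pflug and A.~Pichler. A distance for multistage stochastic optimization models. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem[Pflug and Pichler(2026)]{PP26} G.~Ch. Pflug and A.~Pichler. Approximation of multistage stochastic processes. arXiv:2611.35763, 2026.
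\bibitem[Sturm(2006)]{Sturm} K.-T. Sturm. On the geometry of metric measure spaces.~I. \emph{Acta Math.}, 196, 2006.
\bibitem[Zador(1982)]{Zador} P.~L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Trans. Inform. Theory}, 28, 1982.
\end{thebibliography}

\end{document}
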